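# Power-Law Delays in Detecting Unseen Sources: A Frozen-Calibration Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Persist-$L$ detector of Qian et al. (2026) flags a stream as unseen when its conformal $p$-values against $K$ known sources stay small over a window. Its delay is known to have a geometric tail conditional on favorable calibration sets. We show that the delay has a power-law tail once the randomness of those sets is included, and we find the exponent. For one source and any monotone window rule, the exponent solves a linear program. The same program gives the level of the rule under *arbitrarily dependent* $p$-values, although the stream is i.i.d.

For Gaussian sources with Mahalanobis scores, we find the exponent for every $K$. It does not depend on the means, but it does depend on the order of aggregation. Minimizing over sources before averaging over time can shrink the worst single-source exponent by the sharp factor $K\sin^2(\pi/2K)$. Averaging first, as Persist-$L$ does, loses nothing to first order for large calibration sets and windows much longer than $\log K$. With the published short-horizon parameters of Persist-3 and a known common covariance, the mean delay is finite exactly when each source has at least 50 calibration prompts.

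## 1 INTRODUCTION

A deployed language model meets jailbreak methods that did not exist when its defenses were built. Qian et al. (2026) propose to monitor the prompt stream for such methods. Their detector turns each prompt into one conformal $p$-value per known source and averages $-\log p$ over a window of length $W$. It alarms when the smallest of the $K$ averages stays above a threshold $\tau$ for $L$ steps.

Their analysis conditions on the calibration data. Given enough evidence margin against every known source, the delay has a geometric tail, with a bound controlled by the nearest source. However, the margins depend on the calibration sets, which are never redrawn. A set with a few unusually large scores slows the detector for the whole deployment. Thus, the conditional bounds do not even tell us whether the expected delay is finite. We therefore ask:

> *When the calibration sets are random but frozen, how heavy is the tail of the delay, and does a single known source still decide it?*

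There are two difficulties. First, a window can alarm through many rank patterns, and an unlucky calibration set must suppress all of them. Second, several mildly unlucky sets can act together, each accepting a different part of the unseen source.

We make three contributions.

- **Tail law.** For every monotone window rule and one known source, we determine the tail up to constant factors. We identify its exponent with a worst-case level under arbitrary dependence (Theorems 4.2 and 4.3).
- **Order of aggregation.** For Gaussian sources, we give the exact exponent and the largest possible loss from having $K$ sources (Theorems 4.5 and 4.6). We then prove that the order used by Persist-$L$ removes this loss asymptotically (Theorem 4.7).
- **Calibration size.** We locate the exact calibration size at which the mean delay of Persist-3 becomes finite (Section 5).

## 2 Related Work

The closest results concern control charts with a reference sample. The wait to exceed a sample maximum has infinite mean (Wilks, 1959). Chakraborti et al. (2004) give conditions for a finite mean run length of precedence charts, which use one order statistic of each batch. Chakraborti et al. (2009) add runs rules. For the Mann–Whitney chart, Chakraborti and van de Wiel (2008) estimate the mean run length by Monte Carlo. We know of no earlier tail law for general window rules or for several reference samples. In conformal inference, shared calibration inflates the variance of Fisher's statistic (Bates et al., 2023) and produces a Pólya urn (Gazin et al., 2024). Recent conformal delay guarantees concern martingale detectors (Bhattacharyya and Ramdas, 2026; Kuang and Xia, 2026).

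Our tools have several origins. Reading exponents from a polyhedron goes back to Varchenko (1976), and Janßen and Drees (2018) use linear programs for tails of random products. The duality in Theorem 4.3 is a finite version of one used for merging $p$-values (Vovk et al., 2022); its link to delays is what we add. The quadratic program (4) also appears in beamforming (Luo et al., 2007). We bound it with the zone theorem (Jiang and Polyanskii, 2017), the complex plank theorem (Ball, 2001), and the strong polarization inequality (Martínez and Ortega-Moreno, 2026; Galicer et al., 2026).

## 3 Method

This section defines the detectors and the linear program that governs their delays.

### 3.1 Problem formulation

**Data.** Each known source $P_k$, $k\in[K]$, has a fixed score $S_k$ and $n$ calibration observations. Put $N=n+1$. The rank of an observation $x$ is
$$R_k(x)=1+\#\{i:S_k(X^{\rm cal}_{k,i})\ge S_k(x)\},$$
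and its conformal $p$-value is $R_k(x)/N$. The population counterpart is $u_k(x)=P_k\{S_k(X)\ge S_k(x)\}$.

**Rules.** A *rule* with memory $B$ is a nonempty proper subset $A\subset[N]^B$ that is closed under decreasing any coordinate. Persist-$L$ has $B=W+L-1$ and
$$A=\Big\{r:\prod_{h=s}^{s+W-1}r_h\le g^W\ \text{ for }s=1,\dots,L\Big\},\qquad g=Ne^{-\tau}.\tag{1}$$
For this rule we always take $1<\tau\le\log N$. A larger threshold is never reached, and $1$ is the mean of $-\log p$ for a uniform $p$.

### 3.2 Order of aggregation

Qian et al. compare two ways of combining sources, which they call OUT-WIN and IN-WIN.

- **OUT** alarms when, for every $k$, the last $B$ values of $R_k$ form a vector in $A$. With rule (1), this is Persist-$L$.
- **IN** alarms when the last $B$ values of $\max_kR_k$ form a vector in $A$.

Let $\mathcal A_{\rm out}=A^K$ and $\mathcal A_{\rm in}=\{(r,\dots,r):r\in A\}$. In either order, an alarm means that the $K$ rank vectors lie coordinatewise below some $(r^1,\dots,r^K)\in\mathcal A$.

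For a stream from $Q$, the *delay* $T$ is the first time $t\ge B$ with an alarm. By finite forgetting, this is also the delay to the first fully post-change alarm after a switch to $Q$.

### 3.3 The index of a rule

Let $\mathcal C=\{y\in\mathbb R^n:y_1\ge\dots\ge y_n\ge0\}$. Write $|y|=\sum_iy_i$ and set $y_N=0$. Define
$$\phi(y)=\min_{r\in A}\sum_{h=1}^By_{r_h},\qquad \lambda=\min\{|y|:y\in\mathcal C,\ \phi(y)\ge1\}.\tag{2}$$
We call $\lambda\in(0,\infty)$ the *index* of $A$, and let $m$ be the dimension of the set of minimizers. By homogeneity, $\phi(y)\le|y|/\lambda$ on $\mathcal C$.

Intuitively, $y_i$ measures how extreme the $i$th largest calibration score is. Then $|y|$ is the logarithmic cost of drawing that calibration set, and $\phi(y)$ is the cost of the cheapest alarm against it.

## 4 Theoretical Results

We first treat one known source (Sections 4.1 and 4.2) and then several (Sections 4.3 and 4.4). Appendix A contains all proofs.

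**Assumption 4.1 (Random frozen calibration).** *The scores and the rule are fixed, and $S_k(X)$ has a continuous law under $P_k$. Calibration set $k$ is i.i.d. from $P_k$, and the stream is i.i.d. from $Q$. These $K+1$ samples are independent.*

All probabilities below include the calibration randomness. Unlike Qian et al., we exclude ties, take the calibration sets independent, and fix $\tau$. If a data-dependent threshold always lies in a fixed interval, its delay lies between the delays at the two endpoints.

### 4.1 Delay against one known source

We write $\asymp$ for equality up to positive constant factors.

**Theorem 4.2 (Power-law delay).** *Under Assumption 4.1, the following hold as $t\to\infty$.*

*(a) Let $K=1$, and suppose $Q\{u_1(X)\le u\}\asymp u^\kappa$ on $(0,1]$ for some $\kappa>0$. Then*
$$\mathbb P\{T>t\}\asymp t^{-\lambda/\kappa}(\log t)^m.$$
*In particular, $\mathbb E T^s<\infty$ if and only if $s<\lambda/\kappa$.*

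*(b) For any $K$ and either order, suppose $Q$ has a bounded density with respect to some $P_j$. Then $\mathbb P\{T>t\}\ge c\,t^{-\lambda}(\log t)^m$ for some $c>0$.*

Two consequences stand out. First, $Q=P_1$ gives $\kappa=1$, so $\lambda$ is the tail exponent of the time to a false alarm. For the precedence rule "at least $j$ ranks are at most $i$", we have $\phi(y)=jy_i$ and $\lambda=i/j$. This recovers the classical finite-mean condition $i>j$.

Second, separation need not improve the exponent. Let $Q$ be $P_1$ conditioned on $u_1\le\varepsilon$. With probability $(1-\varepsilon)^n$, every prompt has rank one, so the evidence margin is as large as possible. Yet $\kappa=1$ for every $\varepsilon>0$.

### 4.2 The index as a worst-case level

This subsection evaluates (2). Consider all random vectors $R\in[N]^B$ with $\mathbb P\{R_h\le i\}\le i/N$ for every $h$ and $i$. These are valid $p$-values with arbitrary dependence. Let $\alpha^*(A)$ be the largest possible probability that some rearrangement of $R$ lies in $A$.

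**Theorem 4.3 (Dependence duality).** *Every rule satisfies $\alpha^*(A)=\min\{1,B\lambda/N\}$.*

Thus, exact results on merging $p$-values translate into results on delays.

**Corollary 4.4 (Explicit indices).** *(a) Let $F$ be symmetric and nondecreasing on $[0,1]^B$. Let $\alpha<1$ be the supremum of $\mathbb P\{F(U)\le c\}$ over all couplings $U$ of $B$ uniform variables. If $A=\{r:F(r/N)\le c\}$ is nonempty, then*
$$N\alpha/B-1\le\lambda\le N\alpha/B.$$

*(b) Rule (1) satisfies*
$$\frac{c_Wg-W}{B}\le\lambda\le\frac{c_Wg}{W}\le\frac{Ne^{1-\tau}}{W}.\tag{3}$$

Here $c_W\in[1,e]$ is the constant of Vovk and Wang (2020). For $x<1/c_W$, the worst-case probability that the geometric mean of $W$ uniforms is at most $x$ equals $c_Wx$. They report $c_{10}\approx0.99995\,e$.

For the arithmetic mean with $B\ge2$ and $c<1/2$, one has $\alpha=2c$ (Rüschendorf, 1982). Hence part (a) gives the index of the one-sided Mann–Whitney rule to within one.

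Part (b) reveals a cost of long windows. Increasing $W$ improves the conditional power bound, but drives the index to zero. If $W>n$, then $\lambda<1$ for every $\tau>1$.

### 4.3 Several Gaussian sources

This subsection considers Mahalanobis scores on $\mathbb R^d$. Let $P_k=\mathcal N(\mu_k,\Sigma_k)$, $Q=\mathcal N(\mu,\Sigma)$, and
$$S_k(x)=(x-\hat\mu_k)^\top\hat\Sigma_k^{-1}(x-\hat\mu_k).$$
All matrices are positive definite, and the fitted parameters need not be accurate. Let $\sigma_k$ be the largest eigenvalue of $\hat\Sigma_k^{-1}\Sigma_k$, and put
$$M_k=\Sigma^{1/2}\hat\Sigma_k^{-1}\Sigma^{1/2}/\sigma_k,\qquad v_k=\|M_k\|_{\rm op},\qquad v_*=\min_kv_k.$$
The ratio $v_k$ compares the largest variances of $Q$ and $P_k$ in the metric of score $k$. It equals one if $\Sigma=\Sigma_k$.

For $a\in[0,\infty)^K$ and $\mathbf y=(y^1,\dots,y^K)\in\mathcal C^K$, define
$$\gamma(a)=\min\{\|x\|^2:x^\top M_kx\ge a_k\text{ for all }k\},\tag{4}$$
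$$\Phi(\mathbf y)=\min_{(r^1,\dots,r^K)\in\mathcal A}\ \sum_{h=1}^B\gamma\big(y^1_{r^1_h},\dots,y^K_{r^K_h}\big),\qquad \Lambda=\min\Big\{\sum_k|y^k|:\Phi(\mathbf y)\ge1\Big\}.$$
The subscripts "in" and "out" will indicate the choice of $\mathcal A$.

**Theorem 4.5 (Exact multi-source exponent).** *Under Assumption 4.1, in this Gaussian model and for either order,*
$$\mathbb P\{T>t\}=t^{-\Lambda+o(1)}.$$

No mean vector enters $\Lambda$. Moving the unseen source far from all known sources leaves the exponent unchanged.

Against source $k$ alone, the exponent is $v_k\lambda$. One might therefore expect $\Lambda=v_*\lambda$. The next theorem determines how far this can fail.

**Theorem 4.6 (Sharp cost of $K$ sources).** *Let $s_K=K\sin^2(\pi/2K)$. For every rule,*
$$s_K\,v_*\lambda\ \le\ \Lambda_{\rm in}\ \le\ \Lambda_{\rm out}\ \le\ v_*\lambda.$$
*For every rule and every $K$, the infimum of $\Lambda_{\rm in}/(v_*\lambda)$ over Gaussian models equals $s_K$. If the $M_k$ share a top eigenvector, both exponents equal $v_*\lambda$.*

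Since $s_1=s_2=1$, a single source decides the exponent when $K\le2$. This can fail for three sources, where $s_3=3/4$, and $s_K\sim\pi^2/(4K)$. In the extremal examples, the known sources are long thin ellipses arranged as a fan. Each accepts only a narrow strip, but together the strips cover a large disk.

### 4.4 Averaging first restores the single-source exponent

Under IN, a prompt contributes no evidence if some source gives it the largest possible $p$-value. Under OUT, different prompts in the window can supply the evidence against different sources. This subsection shows that the difference removes the loss in Theorem 4.6.

**Theorem 4.7 (Exponent of Persist-$L$).** *Consider rule (1) in the Gaussian model.*

*(a) If $W\ge2$ and $g'=Ne^{-\tau W/(W-1)}$, then for every $K$,*
$$\Lambda_{\rm out}\ge v_*\,\frac{g'-4}{4B-2W}.$$

*(b) Suppose $\varepsilon=(\tau+3)\sqrt{2\log(2KL)/W}\le1$, and let $b=ge^{1-\varepsilon}$. Then*
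$$\Lambda_{\rm out}\ge v_*\,\frac{b-\log b-2}{B}.$$

*Consequently, if $\tau$ and $L$ are fixed, $n\to\infty$, and $W/\log(2K)\to\infty$, then*
$$\Lambda_{\rm out}=(1+o(1))\,v_*\,\frac{(n+1)e^{1-\tau}}{W},\tag{5}$$
*uniformly over the dimension and all Gaussian models.*

Part (a) shows that, for large $n$, even a window of length two prevents the exponent from vanishing as $K$ grows. Equation (5) gives a sizing rule: the $s$th moment of the delay becomes finite at $n\sim sWe^{\tau-1}/v_*$. In the worst case, the IN order needs $1/s_K\approx4K/\pi^2$ times as many calibration prompts per source.

## 5 Numerical Consequences

This section uses the short-horizon parameters of Qian et al., namely $W=10$, $L=3$, and $\tau=2.386$. With $n\le9$, this detector never alarms.

**Proposition 5.1 (Critical calibration size).** *For these parameters, $\lambda<1$ when $10\le n\le49$, and $\lambda>1$ when $n\ge50$.*

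**Finite mean delay.** Suppose $Q$ and all known sources are Gaussian with one covariance, so that $v_*=1$. For $n\le49$, the mean delay is infinite, whatever $K$, the means, and the fitted scores. If the scores also share one fitted covariance, or if $K\le2$, the mean delay is finite for every $n\ge50$. Qian et al. do not list their calibration sizes, so we draw no conclusion about their experiments.

**The two orders.** Take $n=500$ and a sufficiently thin fan from Appendix A.6, for which $v_*\ge1$. Theorem 4.7(a) gives $\Lambda_{\rm out}>1.1$ for every $K$. On the other hand, (3) gives $\lambda\le12.53$, so $\Lambda_{\rm in}<1$ for $K\ge31$. Thus, exchanging the minimum and the average turns a finite mean delay into an infinite one.

## 6 Conclusion

Frozen calibration gives conformal window detectors power-law delays. The basic exponent is the worst-case level of the rule under arbitrary dependence, multiplied by $(n+1)/B$, whenever that level is below one. With several Gaussian sources, the order of aggregation can change the exponent by a factor of order $K$. These results describe tails: for a distant unseen source, the calibration sets responsible for long delays may be very rare. The exact exponent for several non-Gaussian sources, and for the cumulative SR-DKW detector of Qian et al., remains open.

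## Appendix A: Proofs

### A.1 Reduction to calibration order statistics

Let $U_{k,1}<\dots<U_{k,n}$ be the values of $u_k$ on calibration set $k$, and put $U_{k,N}=1$. These are uniform order statistics. Hence the vectors $Y^k=(-\log U_{k,i})_{i\le n}$ are independent, each with density $n!\,e^{-|y|}$ on $\mathcal C$.

Fix $x$. If a calibration score is at least $S_k(x)$, its $u_k$-value is at most $u_k(x)$. Both events have probability $u_k(x)$, so they agree almost surely. Also, $u_k(x)$ almost surely differs from $U_{k,1},\dots,U_{k,n}$. By Fubini's theorem, almost surely,
$$R_k(X_t)\le i\iff u_k(X_t)\le U_{k,i}.$$

Let $G(a)=Q\{-\log u_k(X)\ge a_k\text{ for all }k\}$. Let $q$ be the probability of an alarm at time $B$, given the calibration data. The alarm event is a union of product events indexed by $\mathcal A$, so
$$q_0\le q\le N^{BK}q_0,\qquad q_0=\max_{(r^1,\dots,r^K)\in\mathcal A}\prod_{h=1}^BG\big(Y^1_{r_h^1},\dots,Y^K_{r^K_h}\big).\tag{6}$$
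A union bound over time and independence of disjoint blocks give, respectively, the two bounds
$$\tfrac12\,\mathbb P\{q\le1/(2t)\}\le\mathbb P\{T>t\}\le\mathbb E\,e^{-q\lfloor t/B\rfloor}.\tag{7}$$

### A.2 Proof of Theorem 4.2

Let $\mathcal P$ be the feasible polyhedron in (2), and let $\mathcal F$ be its compact optimal face. Let $V(\delta)$ be the volume of the slice $\{y\in\mathcal P:|y|\le\lambda+\delta\}$.

The distance to a polyhedron is at most a constant times the largest constraint violation (Hoffman, 1952). So the slice lies within distance $C\delta$ of $\mathcal F$, and
$$V(\delta)\le C'\delta^{n-m}(1+\delta)^m.$$
Since $\mathcal P\supset\mathcal F+\mathcal C$, the slice at $\delta=1$ contains a ball $\mathcal B$. By convexity, the slice at $\delta\le1/2$ contains $(1-\delta)\mathcal F+\delta\mathcal B$. Hence $V(\delta)\ge c\delta^{n-m}$ for such $\delta$.

Rescaling the density of $Y=Y^1$ now gives, for $x\ge1$,
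$$\mathbb P\{\phi(Y)\ge x\}=n!\,x^n\!\int_{\mathcal P}e^{-x|y|}dy=n!\,x^ne^{-\lambda x}\!\int_0^\infty\! e^{-s}V(s/x)\,ds\asymp x^me^{-\lambda x}.\tag{8}$$

In case (a), (6) gives $q\asymp e^{-\kappa\phi(Y)}$ with deterministic constants. Thus $\mathbb P\{q\le z\}\asymp z^{\lambda/\kappa}\log^m(e/z)$ on $(0,1]$. The lower bound follows from (7). The upper bound follows from (7) and
$$\mathbb Ee^{-sq}=\int_0^\infty e^{-w}\,\mathbb P\{q\le w/s\}\,dw=O\big(s^{-\lambda/\kappa}\log^ms\big).$$

In case (b), $G(a)\le Ce^{-a_j}$, so $q\le C'e^{-\phi(Y^j)}$. Apply (7) and (8). ∎

### A.3 Proof of Theorem 4.3

Let $y$ be optimal in (2). If a rearrangement of $R$ lies in $A$, then $\sum_hy_{R_h}\ge1$. Since $y$ is nonincreasing, $\mathbb Ey_{R_h}\le|y|/N$. Markov's inequality gives $\alpha^*(A)\le B\lambda/N$.

For the converse, note that the ordering constraint in (2) can be dropped. Indeed, if $y\ge0$ satisfies $\sum_hy_{r_h}\ge1$ on $A$, so does $\tilde y_i=\min_{j\le i}y_j$, because $A$ is decreasing. Linear programming duality therefore provides weights $z_r\ge0$ with
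$$\sum_{r\in A}z_r=\lambda,\qquad\sum_{r\in A}z_r\,\#\{h:r_h=i\}\le1\quad(i\le n).$$
Put $\alpha=\min\{1,B\lambda/N\}$. With probability $\alpha$, draw $r$ from the law $z_r/\lambda$ and let $R$ be a uniform random rearrangement of it. Otherwise, let $R=(N,\dots,N)$. Then $\mathbb P\{R_h=i\}\le\alpha/(B\lambda)\le1/N$ for $i\le n$. Hence $\alpha^*(A)\ge\alpha$. ∎

### A.4 Proof of Corollary 4.4

(a) On an extended probability space, each valid $p$-value dominates a uniform variable. Thus $\alpha^*(A)\le\alpha<1$, and Theorem 4.3 gives $\alpha^*(A)=B\lambda/N$.

Conversely, given uniforms $U_h$, let $R_h=\lfloor NU_h\rfloor$ when this is positive, and let $R_h=N$ otherwise. Each $R_h$ is uniform on $[N]$. Outside an event of probability at most $B/N$, we have $R/N\le U$. Hence $\alpha^*(A)\ge\alpha-B/N$.

(b) For $L=1$, apply (a) with $\alpha=c_We^{-\tau}$. For general $L$, write $\phi_L$ for the function in (2). Restricting to the first window gives $\phi_L\ge\phi_1$.

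Now extend a minimizing vector for $\phi_1(y)$ periodically. Each of its $W$ shifts, cut to length $B$, satisfies (1), and their average cost is $(B/W)\phi_1(y)$. Thus $\phi_1\le\phi_L\le(B/W)\phi_1$, which proves (3). ∎

### A.5 Proof of Theorem 4.5

We have $\gamma(a)=\min_{\|\theta\|=1}\max_ka_k/(\theta^\top M_k\theta)$. Hence $\gamma$ and $\Phi$ are continuous, nondecreasing, and homogeneous of degree one. Also, $\gamma(a)\asymp|a|$.

Write $X=\mu+\sqrt2\,\Sigma^{1/2}\xi$, where $\xi$ has density $\pi^{-d/2}e^{-\|\xi\|^2}$. The Gaussian tail satisfies $-\log P_k\{S_k\ge s\}\sim s/(2\sigma_k)$. Therefore $\ell_k(\xi)=-\log u_k(X)$ is locally bounded, and
$$\ell_k(\xi)\sim\xi^\top M_k\xi\qquad\text{as }\|\xi\|\to\infty.$$

Fix $\eta>0$ and let $|a|$ be large. The event that $\ell_k(\xi)\ge a_k$ for all $k$ forces $\|\xi\|$ to be large, and hence forces $(1+\eta)\|\xi\|^2\ge\gamma(a)$. Conversely, if $x$ attains (4), this event contains the unit ball around $(1+\eta)x$. It follows that $-\log G(a)\sim\gamma(a)$ as $|a|\to\infty$.

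Since $G$ is bounded below on bounded sets, (6) gives
$$(1-\eta)\Phi(\mathbf Y)-C_\eta\le-\log q\le(1+\eta)\Phi(\mathbf Y)+C_\eta,$$
where $\mathbf Y=(Y^1,\dots,Y^K)$.

The event $\Phi(\mathbf Y)\ge x$ implies $\sum_k|Y^k|\ge\Lambda x$, and this sum is Gamma$(nK,1)$. The event also contains $\{\mathbf Y\in x\mathbf y^*+\mathcal C^K\}$, where $\mathbf y^*$ attains $\Lambda$. That set has probability exactly $e^{-\Lambda x}$. Thus $\mathbb P\{q\le z\}=z^{\Lambda+o(1)}$ as $z\downarrow0$.

Finally, apply (7), splitting its upper bound at $q=t^{-1+\eta}$, and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4.6

**Upper bounds.** Since $\mathcal A_{\rm in}\subset\mathcal A_{\rm out}$, we have $\Lambda_{\rm in}\le\Lambda_{\rm out}$. Also, $\gamma(a)\ge a_k/v_k$ gives $\Phi_{\rm out}(\mathbf y)\ge\phi(y^k)/v_k$. Take $y^k=v_ky^*$, with $y^*$ optimal in (2), and set the other vectors to zero. This gives $\Lambda_{\rm out}\le v_k\lambda$.

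**Lower bound.** Let $\theta_k$ be a top unit eigenvector of $M_k$, so that $x^\top M_kx\ge v_k\langle x,\theta_k\rangle^2$. We claim that
$$\gamma(a)\le s_K^{-1}\sum_ka_k/v_k.\tag{9}$$

First, the minimum of $\sum_k\sin^2\psi_k$ over nonnegative angles with sum $\pi/2$ is $s_K$. Indeed,
$$\sin^2\psi+\sin^2\psi'=1-\cos(\psi+\psi')\cos(\psi-\psi'),$$
so averaging two angles never increases the sum. A minimizer with the least $\sum_k\psi_k^2$ therefore has equal angles. In particular, $s_K\le1$.

Let $\varrho^2$ exceed the right side of (9), and define $\psi_k\in[0,\pi/2)$ by $\sin^2\psi_k=a_k/(v_k\varrho^2)$. Then $\sum_k\sin^2\psi_k<s_K$, so $\sum_k\psi_k<\pi/2$.

The zone theorem (Jiang and Polyanskii, 2017, Theorem 1) states that the sets $\{\theta:|\langle\theta,\theta_k\rangle|\le\sin\psi_k\}$ can cover the unit sphere only if $\sum_k\psi_k\ge\pi/2$. For $d=1$ this is trivial. Hence some unit vector $\theta$ is uncovered, and $\varrho\theta$ is feasible in (4). This proves (9).

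Consequently,
$$\Phi_{\rm in}(\mathbf y)\le s_K^{-1}\,\phi\Big(\sum_ky^k/v_k\Big)\le\frac{\sum_k|y^k|}{s_Kv_*\lambda}.$$
If the $\theta_k$ can be chosen equal, then $\gamma(a)\le\max_ka_k/v_k$, and the same argument holds with $1$ in place of $s_K$.

**Sharpness.** Take $d=2$, $\Sigma=I$, arbitrary means, and
$$\hat\Sigma_k^{-1}=\Sigma_k^{-1}=\theta_k\theta_k^\top+\delta I,$$
where $\theta_k$ has angle $k\pi/K$. Then $v_*=1+\delta$.

Every unit vector is within angle $\pi/2K$ of some line $\theta_k^\perp$. Hence $\gamma(1,\dots,1)\ge1/c$, where $c=\sin^2(\pi/2K)+\delta$. Taking $y^k=cy^*$ for every $k$ gives $\Phi_{\rm in}\ge1$, so
$$\Lambda_{\rm in}\le(s_K+K\delta)\lambda.$$
Let $\delta\downarrow0$. ∎

### A.7 Proof of Theorem 4.7

Fix $\mathbf y\in\mathcal C^K$, and let $\theta_k$ again be a top unit eigenvector of $M_k$. For vectors $x_1,\dots,x_B$, define
$$r_h^k=1+\#\{i\le n:y_i^k>v_k\langle x_h,\theta_k\rangle^2\}.$$
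Then $y^k_{r^k_h}\le x_h^\top M_kx_h$. Therefore,
$$r^1,\dots,r^K\in A\quad\Longrightarrow\quad\Phi_{\rm out}(\mathbf y)\le\sum_h\|x_h\|^2.\tag{10}$$
A source with $y^k=0$ has all ranks equal to one and can be ignored. In each part, we construct suitable vectors $x_h$.

**Part (a).** Assume $\beta=g'-4>0$, since otherwise there is nothing to prove. The complex plank theorem (Ball, 2001) states that, for unit vectors $\theta_k$ and numbers $p_k\ge0$, some $z\in\mathbb C^d$ has $\|z\|^2=\sum_kp_k$ and $|\langle z,\theta_k\rangle|^2\ge p_k$ for all $k$. Apply it with $p_k=4|y^k|/(\beta v_k)$, and set
$$x_h=\operatorname{Re}(e^{\mathrm i\pi h/W}z).$$

Fix $k$. For some phase $\psi$, we have $v_k\langle x_h,\theta_k\rangle^2\ge|y^k|f_h/\beta$, where $f_h=4\sin^2(\psi+\pi h/W)$. Whenever $f_h>0$, this gives
$$r_h^k\le1+\beta/f_h\le g'/f_h.$$
In any window, the angles modulo $\pi$ are $\vartheta+\pi j/W$, $0\le j<W$, for some $|\vartheta|\le\pi/2W$. The sine product formula gives
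$$\prod_{j=1}^{W-1}4\sin^2(\vartheta+\pi j/W)=\frac{\sin^2W\vartheta}{\sin^2\vartheta}\ge1,$$
where the ratio is $W^2$ at $\vartheta=0$. Bound the rank at $j=0$ by $N$. The product of the ranks in the window is then at most $N(g')^{W-1}=g^W$, so $r^k\in A$.

The first $W$ vectors have total squared norm $W\|z\|^2/2$, and each remaining one has squared norm at most $\|z\|^2$. By (10),
$$\Phi_{\rm out}(\mathbf y)\le(B-W/2)\|z\|^2\le\frac{4B-2W}{\beta v_*}\sum_k|y^k|.$$
This proves (a).

For (b), we need a coordinatewise form of the strong polarization inequality. The Euler–Jacobi method below is due to Martínez and Ortega-Moreno (2026), with weights treated by Galicer et al. (2026). We give the argument in full.

**Lemma 1.** *For unit vectors $\theta_k\in\mathbb R^d$ and numbers $p_k>0$, there is a random vector $\omega$ with $\|\omega\|^2\le\sum_kp_k$ and $\mathbb E\langle\omega,\theta_k\rangle^{-2}\le1/p_k$ for every $k$.*

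*Proof.* First suppose the $\theta_k$ are linearly independent. Let $\Gamma$ be their Gram matrix and $H=\Gamma^{-1}$. Consider the $K$ quadratic equations
$$w_k(Hw)_k=p_k.$$
Minimizing $\frac12w^\top Hw-\sum_kp_k\log|w_k|$ over each open orthant gives $2^K$ distinct real solutions. The homogeneous system has no nonzero complex solution, since every principal submatrix of $H$ is nonsingular. By Bézout's theorem, we have found all solutions.

At a solution, the Jacobian determinant is
$$J(w)=D(w)\prod_kw_k,\qquad D(w)=\det\big(H+\operatorname{diag}(p_k/w_k^2)\big)>0.$$
For $K$ quadrics with $2^K$ simple common zeros and none at infinity, the Euler–Jacobi formula states that $\sum_wf(w)/J(w)=0$ for every polynomial $f$ of degree at most $K-1$ (Griffiths and Harris, 1978, Chapter 5).

Draw a solution $w$ with probability proportional to $1/D(w)$. The choice $f=\prod_{l\ne j,k}w_l$ shows that $\mathbb E[1/(w_jw_k)]=0$ for $j\ne k$.

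Put $\omega=\sum_kp_k\theta_k/w_k$. Then $\langle\omega,\theta_k\rangle=w_k$ and $\|\omega\|^2=\sum_kp_k$. Dividing the identity $w_k=\sum_j\Gamma_{kj}p_j/w_j$ by $w_k$ and taking expectations gives $p_k\,\mathbb Ew_k^{-2}=1$.

In general, approximate the $\theta_k$ by linearly independent unit vectors in $\mathbb R^{d+K}$. The resulting laws lie on one sphere, so a subsequence converges weakly. Apply Fatou's lemma and project the limit onto $\mathbb R^d$. ∎

**Part (b).** Note that $b\ge1$, and assume $\beta=b-\log b-2>0$. Apply Lemma 1 with $p_k=|y^k|/(\beta v_k)$. Let $x_1,\dots,x_B$ be independent copies of $\sqrt E\,\omega$, where $E$ is a standard exponential variable independent of $\omega$.

Fix $k$, and let $r$ be the rank of one such vector. Put
$$\rho=\max\{1,be^{-E}\},\qquad\zeta=\log\rho+r/\rho-1\ \ge\ \log r.$$
Direct integration gives $\mathbb E\log\rho=\log b-1+1/b$ and $\mathbb E[1/\rho]=(1+\log b)/b$. Since $1/\rho\le e^E/b$,
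$$\mathbb E\,\frac{r-1}{\rho}\le\frac1b\,\mathbb E\int_0^\infty\#\{i:y^k_i>sv_k\langle\omega,\theta_k\rangle^2\}\,ds=\frac{|y^k|}{bv_k}\,\mathbb E\langle\omega,\theta_k\rangle^{-2}\le\frac\beta b.$$
Adding these terms yields $\mathbb E\zeta\le\log b-1=\log g-\varepsilon$.

Let $Z=(\log N-\zeta)_+$. Then $0\le Z\le\log(N/r)$ and $\mathbb EZ\ge\tau+\varepsilon$. Moreover, $\zeta\ge\log b-E-1$ gives $Z\le\tau+\varepsilon+E$, so $\mathbb EZ^2\le(\tau+3)^2$.

Since $Z\ge0$, we have $\mathbb Ee^{-sZ}\le\exp(-s\,\mathbb EZ+s^2\,\mathbb EZ^2/2)$ for $s\ge0$. By Chernoff's bound, a given window violates (1) for source $k$ with probability at most
$$\exp\Big\{-\frac{W\varepsilon^2}{2(\tau+3)^2}\Big\}=\frac1{2KL}.$$
Thus all $r^k$ lie in $A$ with probability at least $1/2$.

The $B$ exponential variables sum to at most $B$ with probability greater than $1/2$, since a gamma median is below the mean. Some realization therefore has both properties, and (10) gives
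$$\Phi_{\rm out}(\mathbf y)\le B\sum_kp_k\le\frac{B}{\beta v_*}\sum_k|y^k|.$$
This proves (b).

In the stated limit, $\varepsilon\to0$, $b\to\infty$, and $B/W\to1$. Combining (b) with Theorem 4.6 and (3) gives (5). ∎

### A.8 Proof of Proposition 5.1

**The case $n\le49$.** For $N\le39$, use (3). For $40\le N\le50$, take
$$y_i=\log_+(8/i)+\log_+(12/i),\qquad |y|=\log\frac{8^8\,12^{12}}{8!\,12!}.$$
The first and third windows together count positions $3,\dots,10$ twice and the other four once. Hence every $r\in A$ satisfies
$$\sum_hy_{r_h}\ge\sum_{h=3}^{10}\log\frac8{r_h}+\sum_{h=1}^{12}\log\frac{12}{r_h}\ge\log\frac{8^8\,12^{12}}{g^{20}}.$$
Here $g^{10}<4.25\times10^6$, whereas $\sqrt{8!\,12!}>4.39\times10^6$. Thus $\phi(y)>|y|$, so $\lambda<1$.

**The case $n\ge50$.** Now $g^{10}>5.1\times10^6>121\cdot8!$. For $1\le j\le12$, consider the twelve entries
$$1,2,\dots,j-1,\ j+1,\dots,j+1.$$
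Put the eight smallest in positions $3,\dots,10$. Put the remaining four, in increasing order, in positions $2,11,12,1$. Call the resulting vector $r^{(j)}$.

For $j\le9$, each window product is $(j-1)!\,(j+1)^{11-j}\le100\cdot8!$. For $j=10,11,12$, the largest window products are $121\cdot8!$, $120\cdot8!$, and $117\cdot8!$. Hence every $r^{(j)}$ lies in $A$.

Take any nonzero $y\in\mathcal C$, and let $j$ be its last positive coordinate. If $j\le12$, then $r^{(j)}$ has cost $y_1+\dots+y_{j-1}<|y|$. If $j>12$, then $r^{(12)}$ has cost at most $|y|-y_{12}<|y|$. Thus $\phi(y)<|y|$ in both cases. Applying this to a minimizer of (2) gives $\lambda>1$. ∎
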